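# The Limit of Comparison-Based Algorithms for Multi-Criteria Max-TSP

Claude

*Autonomous unpublished manuscript*

We determine how well the multi-criteria maximum traveling salesman problem (Max-TSP) can be approximated by *comparison-based* algorithms. Such an algorithm may compare two edges in one objective and may solve single-objective problems, but it never sees a weight. Manthey's $(\frac1{2k}-\varepsilon)$ approximation for the symmetric problem with $k$ objectives is of this kind.

For every fixed $k\ge2$, and for both the symmetric and the asymmetric problem, the threshold is $1/2$. For fixed $\varepsilon>0$, a comparison-based algorithm with ratio $\frac12+\varepsilon$ must output $n^{\Omega(\log n)}$ tours on some instance with $n$ vertices, even if it is randomized and has unlimited time. With unlimited time, $n^{O(\log n)}$ tours suffice for ratio $1-\varepsilon$. Ratio $\frac12-\varepsilon$ is achievable deterministically in polynomial time from comparisons alone.

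## 1 Multi-Criteria Max-TSP and Comparisons

Let $G=(V,E)$ be a complete graph on $n$ vertices, and let $w=(w_1,\dots,w_k)$ consist of $k$ non-negative weight functions on $E$. A *tour* is a Hamiltonian cycle, and the weight of an edge set is the sum of the weights of its edges. We want tours that are heavy in all $k$ objectives. The problem is called $k$-Max-STSP if $G$ is undirected and $k$-Max-ATSP if $G$ is directed.

A set $\mathcal P$ of tours is an *$\alpha$-approximate Pareto curve* if, for each tour $H$, some $H'\in\mathcal P$ satisfies $w(H')\ge\alpha w(H)$ in every component. An algorithm has ratio $\alpha$ if it outputs such a set. Throughout, $k$ and $\varepsilon$ are constants, and the constants hidden in asymptotic notation may depend on them. We write $[k]=\{1,\dots,k\}$. A *partial tour* is a subset of a tour. A *path collection* is the edge set of a family of vertex-disjoint paths, which are directed if $G$ is.

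We call an algorithm *comparison-based* if it accesses $w$ only through the following queries.

1. *Comparison.* Given $i\in[k]$ and $e,f\in E$, is $w_i(e)\le w_i(f)$?
2. *Optimization.* Given $i\in[k]$ and $Z\subseteq E$, set the weights outside $Z$ to $0$ and return a matching, a cycle cover, or a tour of maximum $w_i$-weight. The algorithm chooses which of the three it wants. Among several optimal solutions, the first in a fixed order is returned.

For $k=1$, a single query solves Max-TSP exactly. Any lower bound in this model is therefore caused by the interplay of several objectives. We also consider comparison-based algorithms that may in addition *read* a limited number of values $w_i(e)$, chosen adaptively.

### 1.1 Previous Work

Bläser, Manthey, and Putz [6] gave randomized algorithms with ratios of order $1/k$. Manthey [15] raised the ratios to $2/3-\varepsilon$ for $k$-Max-STSP and $1/2-\varepsilon$ for $k$-Max-ATSP, and Glaßer, Reitwießner, and Witek [9] removed the $\varepsilon$. These algorithms rest on the approximation scheme for multi-criteria matching of Papadimitriou and Yannakakis [16], which scales and rounds the weights. Deterministic schemes for multi-criteria bipartite matching are also known [10, 11]. They too compute with the numerical weights.

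Our starting point is a paper by Manthey [14]. Its deterministic algorithms work regardless of how the weights are represented, and they achieve $\frac1{2k}-\varepsilon$ for $k$-Max-STSP and $\frac1{4k-2}-\varepsilon$ for $k$-Max-ATSP. The paper asks whether deterministic algorithms can beat the order $1/k$.

Its algorithm for $k$-Max-STSP guesses a few edges and one threshold per objective, computes an optimal cycle cover for each objective, and picks heaviest edges in turn. If ties and the final completion of paths to a tour are handled without looking at the weights, it is comparison-based. The other algorithms of [14] also contract a few edges or use a cake-cutting step. We discuss these operations at the end of Section 2.

Approximation from rankings has been studied for one objective and one tour. The greedy algorithm has ratio $1/2$ for Max-STSP [8], and this remains possible if each vertex ranks only its own edges [1]. Metric weights are treated in [4]. In voting, Amanatidis et al. [3] supplement rankings by reading a few values, and Section 4 uses their binary search. Polynomial-size sets of solutions that serve all ordered norms at once appear in [7, 12]. In that setting the costs are known and the norm is not. We are not aware of earlier bounds for approximate Pareto curves computed from rankings.

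| algorithms | $k$-Max-STSP | $k$-Max-ATSP |
|---|---|---|
| randomized, numerical weights [9] | $2/3$ | $1/2$ |
| deterministic [14] | $\frac1{2k}-\varepsilon$ | $\frac1{4k-2}-\varepsilon$ |
| deterministic, $k=2$ [14] | $\frac38-\varepsilon$ | $\frac14-\varepsilon$ |
| deterministic, comparisons only (new) | $\frac12-\varepsilon$ | $\frac12-\varepsilon$ |
| impossible if comparison-based (new) | $\frac12+\varepsilon$ | $\frac12+\varepsilon$ |

Table 1: Polynomial-time approximation ratios for fixed $k\ge2$.

### 1.2 New Results

Comparison-based algorithms can be improved from the order $1/k$ up to the threshold $1/2$, and no further. The following statements hold for fixed $k\ge2$ and $\varepsilon\in(0,\frac12)$, and for both variants of the problem.

First, a comparison-based algorithm with ratio $\frac12+\varepsilon$ that reads $r$ weights and outputs $s$ tours must satisfy $r+\log s=\Omega(\log^2n)$ (Section 2). This bound concerns access to the weights and needs no complexity assumption. By [9], it separates comparison-based algorithms for $k$-Max-STSP from unrestricted ones.

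Second, a deterministic polynomial-time algorithm achieves ratio $\frac12-\varepsilon$ from the $k$ sorted edge lists alone (Section 3). Its output is valid simultaneously for all weights that produce these lists. For $k$-Max-ATSP, this matches the ratio of [9] up to $\varepsilon$. The exponent of the running time is a very large function of $k$ and $\varepsilon$.

Third, both extremes of the lower bound are attained if running time is ignored (Section 4). Ratio $1-\varepsilon$ is possible with $O(\log^2n)$ reads and polynomially many tours, and also with no reads and $n^{O(\log n)}$ tours.

## 2 Lower Bound

The basic gadget is a star whose edges are ranked in opposite orders by two objectives. At one hidden position, an edge is heavy for both. Every other edge is heavy for only one of them. We use $\Theta(\log n)$ levels of stars, each with its own hidden position. From one level to the next, the number of stars grows by the factor by which the weights shrink. Thus all levels are equally important, and the light edges of a level still outweigh the heavy edges of the next. Comparisons therefore cannot locate the hidden positions.

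Fix $\varepsilon\in(0,\frac12)$, let $n$ be large, and put
$$B=\lceil5/\varepsilon\rceil,\qquad L=\lfloor\log_B\sqrt n\rfloor,\qquad N=\lfloor\sqrt n/6\rfloor .$$
Let $c=2$ in the undirected case and $c=1$ in the directed case. Level $j\in[L]$ consists of $B^j$ stars, and all stars are vertex-disjoint. Each star has $c$ edges with label $q$ for every $q\in[N]$. Directed edges point away from the center. The stars occupy at most $2B^L\cdot3N\le n$ vertices. A tour or cycle cover contains at most $c$ edges of each star. Conversely, any choice of at most $c$ edges per star extends to a tour.

For every $p\in[N]^L$ we define weights $w^p$. A star edge $e$ of level $j$ with label $q$ gets
$$w^p_1(e)=\frac1{cB^j}\Big(\mathbf 1[q\ge p_j]+\frac{2+q/N}{B}\Big),\qquad
w^p_2(e)=\frac1{cB^j}\Big(\mathbf 1[q\le p_j]+\frac{3-q/N}{B}\Big).$$
All other edges have weight $0$, and $w_i^p=w_1^p$ for $i\ge3$. After multiplication by $cNB^{L+1}$, all weights are integers of size at most $n$.

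Let $H_p$ be a tour that contains, for each $j$, all edges of level $j$ with label $p_j$. Then $w_i^p(H_p)\ge L$ for all $i$.

**Lemma 2.1.** *The answers to comparison and optimization queries on $w^p$ do not depend on $p$.*

*Proof.* Within a level, $w_1^p$ is strictly increasing in the label and $w_2^p$ is strictly decreasing. Both weights of an edge of level $j$ lie in $[2/(cB^{j+1}),\,2/(cB^j))$. Hence the order of the edges in each objective, including all ties, is independent of $p$.

Consider an optimization query for $i$ and $Z$. A tour or cycle cover is optimal if and only if, in every star, it takes $c$ heaviest edges of $Z$, or all edges of $Z$ if there are fewer. The same holds for matchings with $1$ in place of $c$. So the set of optimal solutions depends only on the order. □

We say that $F\subseteq E$ *serves* $p$ if $F$ contains a partial tour $P$ with $w^p(P)\ge(\frac12+\varepsilon)w^p(H_p)$.

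**Lemma 2.2.** *If $F$ contains at most $n^{1/4}$ edges of each star, then $F$ serves at most a $2^{-\Omega(\log^2n)}$ fraction of all $p\in[N]^L$.*

*Proof.* Choose $p$ uniformly at random. Let $X_j$ be the fraction of the stars of level $j$ in which $F$ has an edge with label $p_j$. The $X_j$ are independent and lie in $[0,1]$. With $t=N/n^{1/4}$, we have $\mathbb E X_j\le1/t$.

An edge of level $j$ with label $q$ satisfies
$$w_1^p(e)+w_2^p(e)=\frac{1+\mathbf 1[q=p_j]+5/B}{cB^j}.$$
Every partial tour $P\subseteq F$ thus has $w_1^p(P)+w_2^p(P)\le(1+\varepsilon)L+\sum_jX_j$. If $F$ serves $p$, then the left-hand side is at least $(1+2\varepsilon)L$ for some $P$. Hence $\sum_jX_j\ge\varepsilon L$.

By convexity, $t^{X_j}\le1+tX_j$, so $\mathbb E\,t^{X_j}\le2$. Markov's inequality gives
$$\Pr\Big[\sum_jX_j\ge\varepsilon L\Big]\le2^Lt^{-\varepsilon L}=2^{-\Omega(\log^2n)}.\qquad\square$$

**Theorem 2.3.** *Fix $k\ge2$ and $\varepsilon\in(0,\frac12)$. Consider a comparison-based algorithm for $k$-Max-STSP or $k$-Max-ATSP, possibly randomized, that reads at most $r$ weights and outputs at most $s$ tours on instances with $n$ vertices. Suppose that on every instance its output is a $(\frac12+\varepsilon)$-approximate Pareto curve with probability at least $1/2$. Then*
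$$r+\log_2s=\Omega(\log^2n).$$

*Proof.* By averaging, we can fix the random bits so that the algorithm succeeds on $w^p$ for at least half of all $p$. As $p$ varies, each weight $w_i^p(e)$ takes at most two values. By Lemma 2.1, the algorithm therefore has at most $2^r$ different runs on these instances. Together these runs output at most $2^rs$ tours.

Whenever the algorithm succeeds on $w^p$, one of these tours serves $p$. Lemma 2.2 yields $\frac12\le2^rs\cdot2^{-\Omega(\log^2n)}$. □

Lemma 2.2 also covers the two further operations of [14], namely contracting a guessed set $K$ of $O(1)$ edges and cake-cutting within the union of two matchings. Fix one iteration of such an algorithm on our instances. In a star that $K$ does not touch, the $i$-th matching can collect weight only from a $w_i$-heaviest edge among those not set to $0$. These candidates do not depend on $p$. The $O(1)$ stars touched by $K$ leave $n^{O(1)}$ possibilities.

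So the edges counted by the analyses in [14] always lie in one of $n^{O(1)}$ sets that are independent of $p$ and have $O(1)$ edges per star. No rule for selecting among these edges can guarantee ratio $\frac12+\varepsilon$.

## 3 Reaching the Threshold

It suffices to treat $k$-Max-ATSP, since an undirected edge can be replaced by two opposite edges of the same weight. We assume that $n$ exceeds a suitable constant, as otherwise we list all tours.

A *ranking* is a linear order of $E$, and a *prefix* is an initial segment of it. The algorithm receives $k$ rankings, obtained by sorting. Weights $w$ *agree* with them if each $w_i$ is non-increasing along ranking $i$.

A *fractional cover* is a vector $z\in\mathbb Q_{\ge0}^E$ that has total value at most $1$ on the outgoing edges of each vertex, and likewise on the incoming edges. We write $z(A)=\sum_{e\in A}z_e$. Fractional covers are the fractional matchings of a bipartite graph with two *nodes* per vertex. An integral one is called a *partial cover*. It consists of vertex-disjoint paths and cycles.

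Two losses threaten the algorithm. Not knowing the weights costs a factor of $2$, as in Section 2. Breaking the cycles of a partial cover costs another factor of $2$. We arrange that no edge pays both. To this end, we construct a small edge set on which the weights can essentially be guessed. Outside this set, we spread the solution so thinly that cycles can be avoided almost for free.

### 3.1 Rounding

The first two lemmas are standard in spirit. The first is a form of the Shapley–Folkman lemma. The second is close to the rounding of bipartite matchings in [10].

**Lemma 3.1.** *Let $z$ be a point in a product of polytopes given by inequalities, and let $d$ linear functions be given. In polynomial time, we can find a point of the product with the same function values such that all but at most $d$ of its components are vertices of their polytopes.*

*Proof.* Intersect the product with the $d$ equations and compute a vertex. It lies in a face of the product of dimension at most $d$. This face is a product of faces, at most $d$ of which have positive dimension. □

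**Lemma 3.2.** *Fix $d$ and $\delta>0$, and let $m$ be sufficiently large in terms of them. Given a fractional cover $z$ with $z(E)\le m$ and sets $A_1,\dots,A_d\subseteq E$, we can compute in polynomial time a partial cover $C\subseteq\operatorname{supp}z$ with $|C|\le m$ and $|C\cap A_a|\ge z(A_a)-\delta m$ for all $a$.*

*Proof.* Consider the polytope of fractional covers that are supported within $\operatorname{supp}z$ and have the same values as $z$ on $A_1,\dots,A_d$ and $E$. Replace $z$ by a vertex of it. In the bipartite graph, let $\Gamma$ be the set of edges with $0<z_e<1$. Let $U$ be the set of nodes incident to $\Gamma$ whose constraint is tight.

Since $z$ is a vertex, $|\Gamma|\le|U|+d+1$. Moreover, $|U|\le2m$, and each node of $U$ has degree at least $2$ in $\Gamma$. Thus
$$\sum_v\max\{\deg_\Gamma(v)-2,\,0\}\le2|\Gamma|-2|U|\le2(d+1).$$
So at most $6(d+1)$ edges of $\Gamma$ meet a node of degree at least $3$. Delete them. The rest of $\Gamma$ consists of paths and cycles.

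Let $\ell=\lceil8/\delta\rceil$. By deleting at most $2|\Gamma|/\ell$ further edges, we obtain node-disjoint pieces with at most $\ell$ edges each. Apply Lemma 3.1 to the matching polytopes of the pieces, preserving the values on $A_1,\dots,A_d$ and $E$. Discard the at most $d+1$ pieces that are not integral.

Together with the edges that had value $1$ from the start, this gives a partial cover with at most $m$ edges. The loss on any $A_a$ is at most
$$6(d+1)+\tfrac2\ell(2m+d+1)+(d+1)\ell\le\delta m.\qquad\square$$

The next lemma produces paths. It loses almost nothing on the thinly spread part of a fractional cover. Random vertex labels were used in a similar way by Alon [2] for linear arboricity.

**Lemma 3.3.** *For all $k$ and $\delta\in(0,1)$ there is an integer $T$ such that the following holds for sufficiently large $m$. Let $x,y\ge0$, let $x+y$ be a fractional cover with $(x+y)(E)\le m$, and let $y_e\le1/T$ for all $e$. Then we can compute deterministically in polynomial time a path collection $P$ with $|P|\le m$ and*
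$$|P\cap A|\ge\tfrac12x(A)+y(A)-\delta m$$
*for every prefix $A$ of each of the $k$ rankings.*

*Proof.* Let $\eta=\delta/7$ and $f=\frac12x+y$. For each ranking and each positive integer $s\le1/\eta$, take the shortest prefix $A$ with $f(A)\ge s\eta m$, if there is one. Let $\mathcal A$ consist of these prefixes and $E$, so that $|\mathcal A|\le k/\eta+1$. Every prefix $A$ with $f(A)\ge\eta m$ contains some $A'\in\mathcal A$ with $f(A')\ge f(A)-\eta m$. It therefore suffices to achieve $|P\cap A|\ge f(A)-6\eta m$ for all $A\in\mathcal A$.

*Labels.* Let $q\ge1/\eta$ be a power of two, and let $T=\lceil4q^2/\eta^2\rceil$. Give each vertex $v$ a uniform label $(g(v),h(v))\in[q]^2$, with the labels of any four vertices independent. Polynomials of degree at most three over a binary field provide such labels from a sample space of polynomial size.

Call an edge $(u,v)$ *crossing* if $g(u)\ne g(v)$. Call it *climbing* if $g(u)=g(v)$ and $h(v)=h(u)+1$. Let $X$ and $Y$ be the sets of crossing and climbing edges. Climbing edges alone form no cycle, and $g$ cannot change exactly once along a cycle. Hence every directed cycle in $X\cup Y$ has at least two crossing edges.

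Put $x'_e=x_e\mathbf 1[e\in X]$ and $y'_e=q^2y_e\mathbf 1[e\in Y]$. Then $\mathbb Ex'=(1-1/q)x$ and $\mathbb Ey'=(1-1/q)y$.

*Values on $\mathcal A$.* In each of the sums $x'(A)$ and $y'(A)$, the term of $e$ is at most $q^2(x_e+y_e)$, and terms of vertex-disjoint edges are independent. The edges that share a vertex with a given edge have total value at most $4$ under $x+y$. So each sum has variance at most $4q^4m$. For large $m$, Chebyshev's inequality shows that, with probability greater than $1/2$, all $2|\mathcal A|$ sums are within $\eta m/2$ of their means.

*Degrees.* Let $S$ be the set of outgoing edges, or the set of incoming edges, of a vertex $v$. Condition on the label of $v$. The terms of $y'(S)$ are then pairwise independent. Thus $y'(S)$ has conditional mean $\mu\le y(S)$ and conditional variance at most $q^2\sum_{e\in S}y_e^2\le q^2y(S)/T$.

Since $x'(S)\le1-\mu$, the *excess* $\max\{(x'+y')(S)-1-\eta,\,0\}$ is at most $(y'(S)-\mu)^2/\eta$. Summed over all $2n$ sets $S$, the expected excess is at most $2q^2m/(\eta T)\le\eta m/2$. With probability at least $1/2$, the total excess is at most $\eta m$.

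*Rounding.* Search the sample space for labels with both properties. Decrease $x'+y'$ by at most $\eta m$ in total to remove all excess, and then divide by $1+\eta$. As $(x'+y')(E)\le(1+\eta)m$, the division loses at most $\eta m$. The result is a fractional cover $z$ on $X\cup Y$ with $z(E)\le m$.

For $A\in\mathcal A$, we had $\frac12x'(A)+y'(A)\ge f(A)-2\eta m$. Hence $\frac12z(A\cap X)+z(A\cap Y)\ge f(A)-4\eta m$. Apply Lemma 3.2 with error $\eta$ to the sets $A\cap X$ and $A\cap Y$. We obtain a partial cover $C\subseteq X\cup Y$ with $|C|\le m$ and
$$\tfrac12|C\cap A\cap X|+|C\cap A\cap Y|\ge f(A)-\tfrac{11}2\eta m. \tag{1}$$

In each cycle of $C$, give two crossing edges the value $\frac12$. All other edges of $C$ keep the value $1$. The total value on $A$ is at least the left-hand side of (1). On each cycle, this vector is the midpoint of a segment whose two ends are paths.

Apply Lemma 3.1 to these segments, preserving the values on $\mathcal A$. At most $|\mathcal A|$ cycles remain fractional, and in these we delete both chosen edges. This loses at most $|\mathcal A|\le\eta m/2$ and leaves the required path collection. □

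### 3.2 Solutions of a Given Size

We next show that constantly many path collections serve all weights and all solutions with at most $m$ edges, up to an additive error proportional to $m$. We use the following result.

**Theorem 3.4** (Bárány and Lehel [5])**.** *For every $d$ there is a number $b(d)$ such that every finite set $S\subseteq\mathbb R^d$ has a subset $S'$ of at most $b(d)$ points with the following property. For each $p\in S$ there are $p',p''\in S'$, not necessarily distinct, with $\min\{p'_a,p''_a\}\le p_a\le\max\{p'_a,p''_a\}$ for all $a\in[d]$.*

For fixed $d$, exhaustive search finds $S'$ in polynomial time.

**Lemma 3.5.** *For all $k$ and $\delta\in(0,1)$ there is an $m_0$ such that the following holds. Given $k$ rankings and $m\ge m_0$, we can compute in polynomial time a list of path collections with at most $m$ edges each, whose length is bounded in terms of $k$ and $\delta$. For all agreeing weights $w$ with values in $[0,1]$ and every partial tour $H$ with $|H|\le m$, some $P$ in the list satisfies $w_i(P)\ge\frac12w_i(H)-\delta m$ for all $i$.*

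*Proof.* Let $D=\lceil4/\delta\rceil$, $\eta=1/D$, $I=[k]\times[D]$, and $d=kD$. Take $T$ from Lemma 3.3 for error $\eta$.

*Scenarios.* A *frame* is a tuple $A=(A_a)_{a\in I}$ in which $A_{(i,l)}$ is a possibly empty prefix of ranking $i$. For each frame $A$ and each $h\in\{0,\dots,n\}^I$, consider the polytope of fractional covers $z$ with $z(E)\le m$ and $z(A_a)\ge h_a$ for all $a$. If it is non-empty, compute a vertex $z$ and call $(A,z)$ a *scenario*.

There are polynomially many scenarios. At most $2m$ degree constraints are tight at $z$. Thus $|\operatorname{supp}z|\le2m+d+1\le3m$ for large $m$.

*Representatives.* We build edge sets $\emptyset=F_0\subseteq F_1\subseteq\dots\subseteq F_{DT}$. At stage $t\in\{0,\dots,DT-1\}$, two scenarios are *equivalent* if their numbers
$$z(A_a),\qquad z(A_a\cap F_s),\qquad|A_a\cap F_s|\qquad(a\in I,\ s\le t)$$
coincide after rounding down to multiples of $\eta m$.

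Within each equivalence class, apply Theorem 3.4 to the points $(|A_a|)_{a\in I}$, and keep one scenario of the class for each selected point. Let $R_t$ be the set of all scenarios kept. Obtain $F_{t+1}$ by adding their supports to $F_t$.

If $|F_t|=O(m)$, then there are $O(1)$ classes at stage $t$. So $|R_t|=O(1)$ and $|F_{t+1}|=O(m)$. The number of stages is constant, and hence these bounds hold at every stage.

*The list.* Choose $s\in\{0,T,\dots,(D-1)T\}$. For each $t\in\{s,\dots,s+T-1\}$, choose two members of $R_t$, possibly equal, and let $z_t$ be the average of their fractional covers. Put
$$x=\frac1T\sum_tz_t|_{F_s},\qquad y=\frac1T\sum_tz_t|_{E\setminus F_t},$$
where restricting a vector sets its other entries to $0$. Since $x+y\le\frac1T\sum_tz_t$, the vector $x+y$ is a fractional cover of total value at most $m$. The summands of $y$ are supported on the disjoint sets $F_{t+1}\setminus F_t$, so $y_e\le1/T$.

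Round $(x,y)$ by Lemma 3.3 and add the result to the list. We do this for all of the constantly many choices.

*Analysis.* Given $w$ and $H$, define $A_{(i,l)}=\{e:w_i(e)\ge l\eta\}$ and $h_a=|H\cap A_a|$. The corresponding polytope contains $H$, so it yields a scenario $(A,z)$. As $z(E)\le m$, some $s\in\{0,T,\dots,(D-1)T\}$ satisfies
$$z(F_{s+T}\setminus F_s)\le\eta m. \tag{2}$$

Let $s\le t<s+T$, and let $(A',z')$ be equivalent to $(A,z)$ at stage $t$. The prefixes $A_a$ and $A'_a$ are nested, so they differ in at most $\eta m$ edges of $F_s$. Thus, for every $a$,
$$z'(A_a\cap F_s)\ge z'(A'_a\cap F_s)-\eta m\ge z(A_a\cap F_s)-2\eta m. \tag{3}$$
If $A'_a\subseteq A_a$, then equivalence and (2) also give
$$z'(A_a\setminus F_t)\ge z'(A'_a\setminus F_t)\ge z(A_a\setminus F_t)-2\eta m\ge z(A_a\setminus F_s)-3\eta m. \tag{4}$$

By Theorem 3.4, $R_t$ has two members equivalent to $(A,z)$ such that, for each $a$, at least one of them has $A'_a\subseteq A_a$. Choose these two for each $t$. For every $a$, both satisfy (3) and at least one satisfies (4). Therefore
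$$x(A_a)\ge z(A_a\cap F_s)-2\eta m,\qquad y(A_a)\ge\tfrac12\big(z(A_a\setminus F_s)-3\eta m\big).$$
The resulting path collection has $|P\cap A_a|\ge\frac12z(A_a)-\frac72\eta m\ge\frac12|H\cap A_a|-\frac72\eta m$.

Finally, $\eta\sum_l\mathbf 1[e\in A_{(i,l)}]$ lies between $w_i(e)-\eta$ and $w_i(e)$. Hence
$$w_i(P)\ge\eta\sum_{l=1}^D|P\cap A_{(i,l)}|\ge\tfrac12\big(w_i(H)-\eta m\big)-\tfrac72\eta m\ge\tfrac12w_i(H)-\delta m.\qquad\square$$

### 3.3 The Algorithm

Let $M_i$ be the *greedy matching* of ranking $i$. It is obtained by scanning the ranking and taking every edge that shares no vertex with an edge taken earlier. For a non-empty prefix $A$ of ranking $i$, let $r_i(A)=|M_i\cap A|\ge1$. Every edge of $A$ shares a vertex with an edge of $M_i\cap A$. Thus
$$|H\cap A|\le4r_i(A)\quad\text{for every partial tour }H. \tag{5}$$

We group the prefixes into $O(\log n)$ blocks according to $r_i$, and we separate the blocks by the shifting technique [13]. Constantly many choices per block give polynomially many combinations, much as in [7].

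**Lemma 3.6.** *Fix $k$ and $\delta\in(0,1)$. Given $k$ rankings, we can compute in polynomial time a list $\mathcal L$ of path collections with the following property. For all agreeing weights $w$ and every partial tour $H$, some $P\in\mathcal L$ satisfies*
$$w_i(P)\ge\tfrac12w_i(H)-\delta\,w_i(M_i)\quad\text{for all }i.$$

*Proof.* Let $\rho=\lceil6k/\delta\rceil$, $B=\lceil96k/\delta\rceil$, and $\delta'=\delta/(12kB^\rho)$. We do the following for each $\sigma\in\{0,\dots,\rho-1\}$.

Put $s_j=B^{\sigma+j\rho}$ and $m_j=4ks_j$ for $j=0,\dots,J$, where $J$ is the first index with $s_J>n$. Let $\mathcal L_j$ be the list of Lemma 3.5 for size $m_j$ and error $\delta'$. For the constantly many $j$ with $m_j<m_0$, let $\mathcal L_j$ instead contain all path collections with at most $m_j$ edges.

For each tuple $(P_0,\dots,P_J)\in\prod_j\mathcal L_j$, delete from each $P_j$ the edges that share a vertex with an edge of $P_0\cup\dots\cup P_{j-1}$. Add the union of what remains to $\mathcal L$. This union is a path collection. Since $J=O(\log n)$, the number of tuples is polynomial.

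Now let $w$ and $H$ be given. Write $w_i=\sum_A\lambda_{i,A}\mathbf 1_A$ with $\lambda_{i,A}\ge0$, where $A$ ranges over the non-empty prefixes of ranking $i$. Then $w_i(M_i)=\sum_A\lambda_{i,A}r_i(A)$.

Call a prefix $A$ of ranking $i$ *skipped* if $\lfloor\log_Br_i(A)\rfloor\equiv\sigma\pmod\rho$. Each prefix is skipped for exactly one $\sigma$. By averaging the sum of the $k$ relative contributions, we find a $\sigma$ with
$$\sum_{A\text{ skipped}}\lambda_{i,A}r_i(A)\le\frac k\rho\,w_i(M_i)\quad\text{for all }i.$$
By (5), the skipped prefixes contribute at most $\frac\delta3w_i(M_i)$ to $\frac12w_i(H)$.

Assign every other prefix to *block* $j$, where $j$ is the smallest index with $r_i(A)<s_j$. A prefix in block $j$ satisfies $r_i(A)\ge s_j/B^\rho$. If $j\ge1$, it also satisfies $r_i(A)\ge Bs_{j-1}$. Define
$$w_{ij}=\sum_{A\text{ in block }j}\lambda_{i,A}\mathbf 1_A,\qquad
\Lambda_{ij}=\sum_{A\text{ in block }j}\lambda_{i,A}.$$

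Let $H_j$ be the set of edges of $H$ that lie in a prefix of block $j$ of some ranking. The prefixes of one ranking are nested, so (5) gives $|H_j|\le m_j$. Also, $w_{ij}(H_j)=w_{ij}(H)$. Apply Lemma 3.5 to $H_j$ and the weights $w_{ij}/\Lambda_{ij}$, read as $0$ if $\Lambda_{ij}=0$. If $m_j<m_0$, take $H_j$ itself. In both cases we get a $P_j\in\mathcal L_j$ with
$$w_{ij}(P_j)\ge\tfrac12w_{ij}(H)-\delta'm_j\Lambda_{ij}\ge\tfrac12w_{ij}(H)-\tfrac\delta3w_{ij}(M_i)\quad\text{for all }i.$$

For $j\ge1$, at most $4\sum_{j'<j}m_{j'}\le32ks_{j-1}$ edges are deleted from $P_j$. Their $w_{ij}$-weight is at most
$$32ks_{j-1}\Lambda_{ij}\le\frac{32k}B\,w_{ij}(M_i)\le\tfrac\delta3w_{ij}(M_i).$$
Summing over the blocks and adding the loss from the skipped prefixes proves the claim. □

It remains to make the error relative to $w_i(H)$. As in [14, 15], we guess a few heavy edges of $H$. The weights are modified only in the analysis, because the same list serves all agreeing weights.

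Given $\varepsilon\in(0,\frac12)$, set
$$\eta=\frac\varepsilon3,\qquad\gamma_s=\Big(\frac\eta{4k}\Big)^s\ \ (s\ge0),\qquad\kappa=\frac k{\gamma_{\lceil k/\eta\rceil}},\qquad Q=\Big\lceil\frac{2k^2}\eta\Big\rceil,\qquad\delta=\frac\eta{2Q+1}.$$

> $\mathcal P\leftarrow$ MaxTSP-FromRankings
>
> **input:** directed complete graph, $k$ rankings of its edges, $\varepsilon$
>
> **output:** a $(\frac12-\varepsilon)$-approximate Pareto curve $\mathcal P$ for all agreeing weights
>
> 1. Compute the list $\mathcal L$ of Lemma 3.6 for error $\delta$.
> 2. For every $P\in\mathcal L$ and every path collection $K$ with $|K|\le\kappa$:
>    - obtain $P'$ from $P$ by deleting the edges that share a vertex with an edge of $K$;
>    - extend $K\cup P'$ to a tour and put it into $\mathcal P$.

Algorithm 1: Approximation from rankings.

**Theorem 3.7.** *For fixed $k$ and $\varepsilon\in(0,\frac12)$, Algorithm 1 is deterministic and runs in polynomial time. Its output is a $(\frac12-\varepsilon)$-approximate Pareto curve for all weights that agree with the given rankings. Thus $k$-Max-ATSP and $k$-Max-STSP can be approximated with ratio $\frac12-\varepsilon$ by comparisons alone.*

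*Proof.* The running time follows from Lemma 3.6, since $\kappa$ is constant.

Fix agreeing weights $w$ and a tour $H$. An objective with $w_i(H)=0$ needs no guarantee, and we replace it by the zero function. Scale the other objectives so that $w_i(H)=1$.

*Heavy edges.* Let $\|e\|=\max_iw_i(e)$, so that $\sum_{e\in H}\|e\|\le k$. For some $s<\lceil k/\eta\rceil$, the edges of $H$ with $\gamma_{s+1}<\|e\|\le\gamma_s$ contribute at most $\eta$ to this sum. Put
$$\gamma=\gamma_{s+1},\qquad K=\{e\in H:\|e\|>\gamma_s\},\qquad H_0=\{e\in H:\|e\|\le\gamma\}.$$
Then $|K|\le k/\gamma_s\le\kappa$ and $4|K|\gamma\le\eta$. Every non-zero objective satisfies $w_i(K)+w_i(H_0)\ge1-\eta$.

*Auxiliary weights.* Let $u_i(e)=\min\{w_i(e),\gamma\}$. Call $i$ *abundant* if $u_i(M_i)\ge2Q$. For abundant $i$, set $u_i$ to $0$ outside the shortest prefix $A$ with $u_i(M_i\cap A)\ge2Q$. The weights $u$ still agree with the rankings. They satisfy $u\le w$ and $u_i(M_i)\le2Q+1$ for all $i$.

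We claim that some partial tour $H^*$ satisfies $u(H^*)\ge(1-\eta)w(H_0)$. For abundant $i$, we can greedily find $Q$ disjoint subsets of $M_i$, each of $u_i$-weight in $[1,2)$. Choose one of them, $N_i$, uniformly and independently at random. Delete from $H_0$ all edges that share a vertex with an edge of some $N_i$. Delete from each $N_i$ all edges that share a vertex with an edge of some other $N_{i'}$. The remaining edges form a partial tour $H^*$.

An edge meets at most two edges of any matching, so it is deleted with probability at most $2k/Q$. For abundant $i$, consider the fraction of $u_i(N_i)$ that is lost. For the other $i$, consider the fraction of $u_i(H_0)$ that is lost, taken to be $0$ if $u_i(H_0)=0$. The expected sum of these $k$ fractions is at most $2k^2/Q\le\eta$. Fix an outcome in which the sum is at most $\eta$. The claim follows, because $u_i(N_i)\ge1\ge w_i(H_0)$ for abundant $i$ and $u_i(H_0)=w_i(H_0)$ otherwise.

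*The tour.* Lemma 3.6, applied to $u$ and $H^*$, gives a $P\in\mathcal L$ with
$$u_i(P)\ge\tfrac12u_i(H^*)-\eta\ge\tfrac12w_i(H_0)-\tfrac32\eta.$$
Passing from $P$ to $P'$ deletes at most $4|K|$ edges, whose total $u_i$-weight is at most $4|K|\gamma\le\eta$. For every non-zero objective, the tour built from $K$ and $P$ therefore has weight at least
$$w_i(K)+\tfrac12w_i(H_0)-\tfrac52\eta\ge\tfrac12-3\eta=\tfrac12-\varepsilon.\qquad\square$$

## 4 Above the Threshold

We now show that the order $\log^2n$ in Theorem 2.3 cannot be increased. As in [3], binary search yields approximate weights from few reads. The weights may span an arbitrary range, so we must also show that one window of polynomial width per objective is enough.

**Theorem 4.1.** *Fix $k$ and $\varepsilon\in(0,1)$, and allow unlimited running time. For $k$-Max-ATSP and $k$-Max-STSP, a deterministic comparison-based algorithm can achieve ratio $1-\varepsilon$*

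1. *with $O(\log^2n)$ reads and $n^{O(1)}$ tours, and also*
2. *with no reads and $n^{O(\log n)}$ tours.*

*Proof.* Again we may assume that $G$ is directed. Let $\eta=\varepsilon/3$ and $C=\lceil4k^2/\eta\rceil$, and assume $n\ge2C$. Let $A_i$ be the prefix of ranking $i$ that ends with the $C$-th edge of $M_i$. Read the $w_i$-weight $\theta_i$ of this edge, and put $\mu_i=\eta\theta_i/n$.

Let $v_i(e)$ be the largest element of $\{0\}\cup\{\lfloor(1+\eta)^l\rfloor:l\ge0\}$ that is at most $\min\{w_i(e),\theta_i\}/\mu_i$. If $\theta_i=0$, let $v_i=0$. Then
$$\mu_iv_i(e)\le w_i(e)\ \text{ for all }e,\qquad\mu_iv_i(e)\ge(1-\eta)w_i(e)-\mu_i\ \text{ for }e\notin A_i. \tag{6}$$
The function $v_i$ is non-increasing along ranking $i$. Its values come from a fixed set of $O(\log n)$ integers between $0$ and $n/\eta$. One binary search per value determines $v=(v_1,\dots,v_k)$ with $O(\log^2n)$ reads.

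For every $K\subseteq E$ with $|K|\le4kC$, and every vector that equals $v(H'\setminus K)$ for some tour $H'\supseteq K$, output one such tour. These are polynomially many tours.

Let $H$ be any tour. For each $i$, choose $f_i$ uniformly and independently among the first $C$ edges of $M_i$. Two of the $f_i$ share a vertex with probability at most $k^2/C<1/2$. Delete from $H$ the edges that share a vertex with some $f_i$. The expected sum over $i$ of the lost fractions of $w_i(H)$ is at most $2k^2/C\le\eta/2$.

By Markov's inequality, there is an outcome in which this sum is at most $\eta$ and the $f_i$ are vertex-disjoint. Add the $f_i$ to what is left of $H$, and extend the result to a tour $H^*$. Then $w(H^*)\ge(1-\eta)w(H)$ and $w_i(H^*)\ge\theta_i$ for all $i$.

Let $K=H^*\cap\bigcup_iA_i$. By (5), $|K|\le4kC$. So the output contains a tour $H'\supseteq K$ with $v(H'\setminus K)=v(H^*\setminus K)$. By (6),
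$$w_i(H')\ge w_i(K)+(1-\eta)w_i(H^*\setminus K)-\eta\theta_i\ge(1-2\eta)w_i(H^*)\ge(1-\varepsilon)w_i(H).$$
This proves the first statement.

The output depends only on the rankings and on $v$. Given the rankings, there are $n^{O(\log n)}$ possibilities for $v$. Taking the union of the outputs over all of them proves the second statement. □

## 5 Open Problems

Three questions remain. First, can a comparison-based algorithm achieve ratio exactly $1/2$ with polynomially many tours? Our results settle every other constant ratio in $(0,1)$.

Second, the constants in Lemma 3.5 are enormous. Is there a comparison-based algorithm as simple as those of [14] whose ratio does not depend on $k$?

Third, the weights in Section 2 violate the triangle inequality. What is the threshold if every objective is metric?
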